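\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\PB}{\operatorname{PB}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction Under Transitive Symmetry:\\
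A Complexity Dichotomy for Ternary and Other Tame Orbit Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncontextual fraction of a constraint instance is the largest mass of solutions that fits below prescribed local probabilities. If a finite group preserves the tables and acts transitively on every sort, it is the value of an orbit-capacity linear program. Katende asked which fixed templates make this program tractable. We answer the question for all such templates of arity at most three, with arbitrary domains, groups and zero patterns. In higher arity we answer it under a condition on words in free groups, which we call tameness and verify for primitive actions.

The classification rests on the possibilistic bound
\[
\NCF(\X)\le\PB(\X):=\min_c\ \Pr[\text{the local outcome at $c$ extends to a solution}].
\]
For a tame template, one instance with strict inequality makes $\NCF$ NP-hard to approximate within an additive constant, even when a solution is supplied. If equality always holds, finitely many Taylor conditions decide between polynomial-time exact evaluation and constant-gap NP-hardness. Whether every transitive template is tame remains open.
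\end{abstract}

\section{Introduction}

Contextuality can be witnessed in two ways \cite{AB}. A model is \emph{logically} contextual if some possible local outcome extends to no global assignment. A model may also be contextual although every possible outcome extends, and then only an inequality between probabilities detects it. The contextual fraction $1-\NCF$ measures both \cite{ABM}.

If the tables belong to the input, deciding noncontextuality is NP-complete \cite{Pit}. We study networks assembled from a fixed finite list of tables. For the symmetric templates treated here, efficient evaluation is possible only if the supports of the solutions account for the entire contextual fraction of every network, unless $\mathsf P=\mathsf{NP}$.

\paragraph{Relation to the orbit-packing paper.}
Katende \cite{K} showed that transitive symmetry reduces $\NCF$ to a packing with one capacity for each local orbit. He proved hardness for uniform $\mathrm{NAE}_3$ and for two gated families. Permutation templates are tractable \cite{Kgain}. Open Problem 9.2 of \cite{K} asks which templates have an orbit packing solvable by a polynomial-time relaxation. We classify polynomial-time solvability, by any method, for all tame templates. These include the hard templates of \cite{K}.

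\subsection{Theorem-level contributions}

Throughout, the symmetry group is transitive on each sort.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{A dichotomy.} For a tame template, $\NCF$ is either computable exactly in polynomial time or NP-hard to approximate within some additive constant (Theorem~\ref{thm:main}). Every template of arity at most three is tame, as is every template with primitive sorts (Proposition~\ref{prop:tame}).

\item \textbf{Hardness from one instance.} If a tame template has one instance with $\NCF<\PB$, then constant-gap hardness holds on instances supplied with a solution (Theorem~\ref{thm:hard}). Any model that is contextual but not logically contextual is such an instance.

\item \textbf{The possibilistic case in every arity.} Templates on which $\NCF=\PB$ identically are classified without tameness (Theorem~\ref{thm:poss}).
\end{enumerate}

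The main obstacle is that capacities are fixed. A reduction to a valued CSP may weight its constraints and needs only a good total cost \cite{KKR}. Here every constraint must meet its own capacity, and the solutions of a standard gadget do not. We attach to each variable a long vector of auxiliary values whose statistics cancel the excess. A smoothness estimate, uniform in the length of this vector, shows that a correction of size $\eps$ damages the gadget with probability only $O(\eps^2)$.

\subsection{Results used without proof}
\label{sec:cited}

For an operation $f$ with argument set $I$ and a map $\pi:I\to I'$, the \emph{minor} $f^\pi$ is $x\mapsto f(x\circ\pi)$. For a clone of idempotent operations on a finite set, the following are equivalent \cite{Sig,BK}.
\begin{enumerate}[label=(\roman*)]
\item One cannot choose an argument $\lambda(f)$ of each operation so that always $\lambda(f^\pi)=\pi(\lambda(f))$.
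\item Some operation satisfies the Siggers identity $f(x,y,x,z,y,z)=f(y,x,z,x,z,y)$.
\item Some operation of prime arity is invariant under cyclic shifts of its arguments.
\end{enumerate}
Such a clone is \emph{Taylor}. Many-sorted operations are regarded as acting on the product of the sorts. If the idempotent polymorphisms of a finite structure form a Taylor clone, its CSP with constants is in $\mathsf P$ \cite{Bul,Zhuk}.

For some $\beta>0$, it is NP-hard to distinguish three-colourable graphs from graphs in which every three-colouring leaves at least a $\beta$ fraction of the edges monochromatic \cite{Pet}. For a finite alphabet $A$, any $\eta>0$ and all large $n$, every subset of $A^n$ of density $\eta$ contains a combinatorial line \cite{FK}. This is the density Hales--Jewett theorem.

We also use the Cauchy--Schwarz bound of Braverman and Minzer \cite{BM}, stated as Lemma~\ref{lem:BM}. Lemma~\ref{lem:pair} is the reconstruction argument of Rafiey, Soleymani and Jaillet \cite{RSJ}, who also use endomorphisms with Taylor images. The encoding of graphs in Section~\ref{sec:encoding} is the usual long-code construction \cite{BBKO}.

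\section{Orbit packings, the possibilistic bound, and tameness}

A \emph{template} consists of a finite many-sorted relational structure $\B$, a group $G$ of automorphisms transitive on every sort, and a positive rational distribution $\theta_R$ on the $G$-orbits of each relation $R$. An instance $\X$ has at least one constraint, and scopes may repeat variables. For a constraint $c$ we write $R_c$ and $\theta_c$ for its relation and table. By \cite[Theorem 3.1]{K}, the noncontextual fraction of the associated empirical model is
\begin{equation}\label{eq:lp}
\NCF(\X)=\max\Bigl\{\sum_{h\in\Hom(\X,\B)}u_h:\ u\ge0,\ \sum_{h:\,h(c)\in\cO}u_h\le\theta_c(\cO)\text{ for all }c,\cO\Bigr\}.
\end{equation}
The \emph{level} of a distribution $\nu$ on $R_c$ is the largest $w$ such that $w\nu(\cO)\le\theta_c(\cO)$ for every orbit $\cO$. For $w>0$, we have $\NCF(\X)\ge w$ exactly when some random solution has level at least $w$ at every constraint. ``Invariant'' always means $G$-invariant.

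\begin{definition}[Possibilistic bound]
Put $R_c^{\X}:=\{h(c):h\in\Hom(\X,\B)\}$ and
\[
\PB(\X):=\min_c\theta_c(R_c^{\X}).
\]
Summing the usable capacities at one constraint gives $\NCF\le\PB$. The template is \emph{possibilistic} if equality holds on every instance.
\end{definition}

\begin{definition}[Tameness]
A relation $R$ is \emph{tame} if, for any two distinct orbits $\cO,\cO'\subseteq R$, there is a word $t_1^{s_1}\cdots t_m^{s_m}$ with $t_i\in\cO\cup\cO'$ and $s_i=\pm1$ such that:
\begin{enumerate}[label=(\roman*)]
\item for each coordinate $j$, replacing every tuple by its $j$th entry gives the identity of the free group;
\item $\sum_{i:\,t_i\in\cO'}s_i\ne0$.
\end{enumerate}
A template is tame if all its relations are tame.
\end{definition}

\begin{proposition}[Tame classes]\label{prop:tame}
A relation is tame if its arity is at most three, or if $G$ acts primitively on each of its sorts.
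\end{proposition}

\begin{proof}
Orbits have uniform marginals, so the integer vector $d=|\cO|\mathbf 1_{\cO'}-|\cO'|\mathbf 1_{\cO}$ has zero marginal in every coordinate. Join two tuples of $\cO\cup\cO'$ when they agree in some coordinate, and restrict $d$ to a connected component $X$. Its marginals remain zero, and its sum over $X\cap\cO'$ is positive.

Fix $t_0\in X$, and let $F$ be the free group on the elements $tt_0^{-1}$ with $t\in X\setminus\{t_0\}$. Coordinate $j$ maps $F$ onto a free group $F_j$, sending generators to generators or to the identity. Let $N_j$ be the kernel. A quotient of $F$ by a product of some $N_j$ is obtained by identifying or deleting generators, so it is free. The product of all $N_j$ is $F$. It suffices to find an element of $\bigcap_jN_j$ whose exponent vector is a nonzero multiple of $d$.

Suppose that there are three coordinates; smaller arities follow by repeating one. View tuples as edges of a bipartite graph between their first and second entries. Then $d$ is a sum of alternating cycles. Each cycle gives a word $t_1t_2^{-1}\cdots t_{2m-1}t_{2m}^{-1}\in N_1\cap N_2$. The product $v$ of these words has exponent vector $d$.

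Let $A_i$ be the image of $N_i$ in $F_3$. The image of $v$ lies in $A_1\cap A_2\cap[F_3,F_3]$. Work modulo $[A_1,A_2]$. Since $A_1A_2=F_3$, the subgroup $C=A_1\cap A_2$ becomes central. The quotients $A_i/C\cong F_3/A_{3-i}$ are free, so $A_i=C\times L_i$ for some $L_i$, and the whole group is $C\times L_1\times L_2$. Thus $C$ meets the commutator subgroup trivially. The image of $v$ therefore lies in $[A_1,A_2]$. Multiplying $v$ by a suitable element of $[N_1,N_2]$ puts it in $N_1\cap N_2\cap N_3$ and does not change its exponents.

Now suppose that the sorts are primitive. The components of the bipartite graph of two coordinates form block systems. Hence either that graph is connected or the two coordinates determine each other. Discard redundant coordinates. The remaining $k$ coordinates satisfy $N_iN_j=F$ for $i\ne j$, and by the first case we may assume $k\ge4$.

Write $\gamma_l$ for the lower central series. In the rational Mal'cev completion of $F/\gamma_{k-1}F$, consider
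\[
\exp\Bigl(\sum_td(t)\log(tt_0^{-1})\Bigr).
\]
Every coordinate map sends this element to the identity. Some positive power of it is represented by an element $v\in F$. The exponent vector of $v$ is a nonzero multiple of $d$, and its $j$th image lies in $\gamma_{k-1}F_j$. An iterated commutator of the subgroups $N_i$, $i\ne j$, maps onto $\gamma_{k-1}F_j$ and lies in $[F,F]\cap\bigcap_{i\ne j}N_i$. We can therefore correct $v$ one coordinate at a time.
\end{proof}

The ternary case is close to the theorem of Bene Watts and Helton on three-player XOR games \cite{BWH}. The last commutator correction is standard for subdirect products \cite{BHMS}.

\section{Dimension-free smoothness}

Fix a tame relation $R$. For $x\in R^n$, let $x_j$ be the vector of $j$th entries. A \emph{product function} has the form $\prod_jf_j(x_j)$ with complex $|f_j|\le1$. For two distinct orbits $\cO,\cO'$, let $k(x)$ count the positions of $x$ in $\cO'$. Put $\mu_s=(1-s)u_{\cO}+su_{\cO'}$, where $u_{\cO}$ is uniform on $\cO$.

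\begin{lemma}[Braverman--Minzer]\label{lem:BM}
There are a prime $p$ and a constant $b>0$ such that every product function $f$ satisfies
\[
\bigl|\E_{x\sim\mu_{1/2}^n}\,e^{-2\pi ik(x)/p}f(x)\bigr|\le e^{-bn}.
\]
\end{lemma}

\begin{proof}
Choose $p$ not dividing the exponent sum in the definition of tameness. The word is then an ordered contradiction, in the sense of \cite[Definition 2.2]{BM}, for the XOR game over $\mathbb F_p$ with target $\mathbf 1_{\cO'}$. By \cite[Lemma 3.3]{BM}, some number $m$ of gluing steps produces a game with no players that still has an ordered contradiction. Its target $u$ is nonzero with positive probability. It is also zero with positive probability, since the two samples in a gluing can coincide. Each gluing bounds the square of the preceding bias \cite[Lemma 3.1]{BM}, and gluing commutes with independent products. The bias is thus at most $|\E e^{-2\pi iu/p}|^{n/2^m}$.
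\end{proof}

Call a polynomial \emph{elementary} if it equals $s\mapsto\E_{\mu_s^n}f$ for some $n$ and some product function $f$.

\begin{lemma}[Uniform analytic bound]\label{lem:analytic}
There is a connected open set $\Delta\subseteq\mathbb C$ containing $(0,1)$ on which every elementary polynomial has modulus at most one.
\end{lemma}

\begin{proof}
Elementary polynomials are closed under products and under conjugation of coefficients, and their span contains $1$ and $s$. For $P\in\mathbb C[s]$, let $\|P\|$ be the infimum of $\sum|a_i|$ over expressions $P=\sum a_iH_i$ with $H_i$ elementary. This norm is submultiplicative and dominates the supremum on $[0,1]$. Its completion is a commutative unital Banach algebra.

Let $x\in(\cO\cup\cO')^m$. Sample positions of $x$ with replacement, and apply an independent uniform element of $G$ to each sample. This gives independent samples from $\mu_{k(x)/m}$. So $H(k(x)/m)$ is an average of product functions of $x$ whenever $H$ is elementary. Lemma~\ref{lem:BM} gives
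\[
\bigl|\E\,e^{-2\pi ik(x)/p}P(k(x)/m)\bigr|\le e^{-bm}\|P\|,
\]
and this extends to the completion. Taking $P=\exp(2\pi is/p)^m$ shows that $\exp(2\pi is/p)$ has spectral radius at least $e^b$. Some character of the algebra therefore sends $s$ to a nonreal number $z$. Characters are contractive, so $|H(z)|\le1$ for every elementary $H$.

For $\alpha,s_0\in[0,1]$, the polynomial $H(\alpha s+(1-\alpha)s_0)$ is an average of elementary polynomials: condition on the positions drawn from $\mu_{s_0}$ and on their values. Thus $|H|\le1$ on the triangle with vertices $0,1,z$, and also on its complex conjugate. Take the interior of their union.
\end{proof}

Let $f$ be an average of product functions on $R^N$. For an invariant distribution $\nu$ on $R$, write $f(\nu)=\E_{\nu^N}f$. For a vector $\kappa$ of orbit counts, write $f[\kappa]$ for the mean of $f$ over all sequences with those counts.

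\begin{proposition}[Smoothness]\label{prop:smooth}
Let $A\subseteq R$ be invariant.
\begin{enumerate}[label=(\roman*)]
\item If $\nu$ gives mass at least $\eta$ to each orbit in $A$, then the first and second derivatives of $f(\nu)$ along invariant zero-mass directions supported on $A$ are bounded in terms of $R$ and $\eta$ alone.
\item Consider the open simplex of invariant distributions with support exactly $A$. If a sequence $f_N(\nu)$ tends to zero on a nonempty open subset, then it tends to zero on the whole simplex.
\item There is an integer $M\ge1$ with the following property. If $\kappa'$ arises from $\kappa$ by moving $M$ positions between two orbits, then $f[\kappa']-f[\kappa]\to0$, uniformly in $f$, as the counts of both orbits tend to infinity.
\end{enumerate}
\end{proposition}

\begin{proof}
Along a line of direction $u_{\cO'}-u_{\cO}$, condition on the positions and values outside $\cO\cup\cO'$. After an affine change of parameter, $f(\nu)$ becomes an average of elementary polynomials. Cauchy's estimates bound its derivatives in these directions. A linear or quadratic form on zero-mass vectors is determined by its values on these directions, which proves (i).

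For (ii), Vitali's theorem extends convergence from an open set to every open segment in one of these directions that meets it. The union of those segments is open, and repeating the argument reaches every point of the simplex.

For (iii), it suffices to treat two orbits and then take a common multiple of the resulting integers. Let $\mathfrak B$ consist of the sequences $a:\mathbb Z\to\mathbb C$ for which all functions $x\mapsto a(l+k(x))$ on $(\cO\cup\cO')^n$ are combinations of product functions, with total coefficient size bounded independently of $l$ and $n$. This class of bounded sequences is closed under translation, conjugation, products and convolution with summable kernels.

For $a\in\mathfrak B$, Lemma~\ref{lem:analytic} at $s=e^{i\tau}/(1+e^{i\tau})$ gives
\[
\Bigl|\sum_k\binom{2n}{n+k}a(k)e^{i\tau k}\Bigr|=O_a\bigl(|1+e^{i\tau}|^{2n}\bigr)
\qquad(|\tau|<\tau_0),
\]
where $\tau_0$ depends only on $\Delta$. Divide by $\binom{2n}{n}$ and let $n\to\infty$. The Fourier transform of $a$, as a distribution on the circle, then vanishes on $0<|\tau|<\tau_0$.

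Let $\Theta$ be the closure of the union of the Fourier supports of members of $\mathfrak B$. Given $\tau,\tau'\in\Theta$, smooth cutoffs produce nonzero members $a,a'$ whose Fourier supports are arbitrarily close to $\tau,\tau'$. After a translation, $a\overline{a'}$ is nonzero, and its Fourier support is close to $\tau-\tau'$. So $\Theta$ is a closed subgroup of the circle in which zero is isolated. Let $M$ be its order. A bounded sequence with Fourier support in $\Theta$ is $M$-periodic.

Finally, average $f$ over permutations of positions and over $G$ in each position. This expresses its mean at count $k(x)$ as an average of product functions of $x$, and fixing positions preserves that property. If (iii) failed, we could recentre at the offending count and take a pointwise limit. The limit would be a member of $\mathfrak B$ with $a(M)\ne a(0)$.
\end{proof}

\section{A tight gadget with an improving direction}

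\subsection{Pairwise consistency and Taylor images}

Let $Q\subseteq\prod_{j\in J}B_j$ be a relation, and let $C$ be a finite family of scopes in $J$. Write $Q_c$ for the projection to $c$. A \emph{local vector} is a family $v=(v_c)_{c\in C}$ of signed measures on the sets $Q_c$. Let $L$ consist of the marginal families of signed measures on $Q$. Let $L_2\supseteq L$ consist of the local vectors that agree with some member of $L$ on each pair of scopes.

Endomorphisms and polymorphisms of $Q$ act coordinatewise and may use a different map in each coordinate. Endomorphisms act on local vectors by pushforward and preserve both $L$ and $L_2$. A retraction $\iota=\iota^2$ is \emph{Taylor} if the idempotent polymorphisms of $\iota(Q)$ form a Taylor clone.

\begin{lemma}[After Rafiey, Soleymani and Jaillet]\label{lem:pair}
If $\iota$ is a Taylor retraction, then $\iota L_2\subseteq L$.
\end{lemma}

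\begin{proof}
Replacing $Q$ by $\iota(Q)$, assume that $\iota$ is the identity. Extend an idempotent cyclic polymorphism of prime arity $p$ to a multilinear operation $T$ on local vectors. It preserves $L$. Nonconstant argument lists have rotation orbits of size $p$, so $T(v,\dots,v)\equiv v\pmod p$ for every integer vector $v$.

Call a rationally defined subspace $I\subseteq L$ an ideal if $T(v_1,\dots,v_p)\in I$ whenever all arguments lie in $L$ and one lies in $I$. Sums and intersections of ideals are ideals. Applying the congruence to a basis of the integer lattice of $I$ shows that the vectors $T(v,\dots,v)$ with $v\in I$ span $I$. If $v=v'+v''\in I\cap(I'+I'')$ with $v'\in I'$ and $v''\in I''$, then
\[
T(v,\dots,v)=T(v',v,\dots,v)+T(v'',v,\dots,v)\in(I\cap I')+(I\cap I'').
\]
The ideals therefore form a distributive lattice. By the Chinese remainder theorem, pairwise intersecting cosets of the ideals $\{v\in L:v_c=0\}$ have a common point. This says that $L_2=L$.
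\end{proof}

Let $\cT$ be the set of endomorphisms $e$ such that every retraction of the form $e'ee''$ is Taylor. It is closed under composition with endomorphisms on either side. By Ramsey's theorem, every sufficiently long product in a finite monoid has an idempotent consecutive factor. Hence there is $k_0$ such that
\begin{equation}\label{eq:nil}
e_1\cdots e_{k_0}L_2\subseteq L\qquad(e_1,\dots,e_{k_0}\in\cT).
\end{equation}

\subsection{Construction of the gadget}

A \emph{gadget} is a satisfiable instance $\Z$ with a nonempty set $C$ of \emph{observed} constraints. Its value $w=\val(\Z,C)$ is the optimum of \eqref{eq:lp} when only observed constraints carry capacities. Let $Q$ be the invariant set of solutions used by some optimal packing. We apply the preceding definitions to $Q$ and $C$.

A dual solution is a family of nonnegative invariant functions $y_c$ on $R_c$, $c\in C$, such that $\sum_cy_c(h(c))\ge1$ for every solution $h$. An optimal dual has $\sum_c\langle y_c,\theta_c\rangle=w$, and its inequalities are tight on $Q$. Write $y(v)=\sum_c\langle y_c,v_c\rangle$. Call $\delta\in L_2$ \emph{improving} if every $\delta_c$ is invariant with total mass zero, and $y(\delta)<0$ for every optimal dual $y$.

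\begin{proposition}[Tight gadget]\label{prop:gadget}
Suppose that the template is tame and not possibilistic. There are a gadget with $0<w<\PB(\Z)$, an improving vector $\delta$, and an optimal dual $y^\circ$ such that
\begin{equation}\label{eq:kill}
y^\circ(e\delta)=0\qquad(e\in\cT).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\bS$ with $\NCF(\bS)<\PB(\bS)$. The variables of $\Z$ are the pairs $(v,x)$, where $v$ is a variable of $\bS$ and $x$ is a vector of $N$ values of its sort. For every constraint $c$ of $\bS$ with scope $(v_j)_j$, and every $x\in(R_c^{\bS})^N$, impose $R_c$ on $((v_j,x_j))_j$. Reading any one position gives a solution of $\Z$. Solutions of $\bS$ also lift to $\Z$, so $\PB(\Z)\ge\PB(\bS)$.

A \emph{profile} $\kappa$ prescribes orbit counts in $R_c^{\bS}$ for each $c$. Let $C_\kappa$ contain the constraints whose sequence $x$ has the prescribed counts. The group $G\wr S_N$ acts on $\Z$, and it is transitive on the members of $C_\kappa$ above each $c$. Averaging over this group gives
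\begin{equation}\label{eq:sym}
\frac1{\val(\Z,C_\kappa)}=\min_{\text{random }h}\ \max_{c,\cO}\ \frac{\Pr[h(\tilde c)\in\cO]}{\theta_c(\cO)},
\end{equation}
where $h$ is a solution of $\Z$ and $\tilde c$ is an independent uniform member of $C_\kappa$ above $c$.

Take $N$ large and sufficiently divisible. Listing all solutions of $\bS$ equally often gives a profile $\kappa^0$ and a homomorphism from $\bS$ into the observed part of $\Z$. Its value is at most $\NCF(\bS)$. Let $\kappa^1$ be proportional to $\theta_c$ on each $R_c^{\bS}$. A uniform position shows that its value is at least $\PB(\bS)$.

Pass from $\kappa^0$ to $\kappa^1$ by the moves of Proposition~\ref{prop:smooth}(iii), keeping every count between its two endpoint values. All counts remain $\Omega(N)$, so each move changes \eqref{eq:sym} by $o(1)$. The values obtained as $N$ varies are therefore dense in $(\NCF(\bS),\PB(\bS))$.

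For one such gadget, let $\Lambda$ be the set of families $(\nu_c)_{c\in\bS}$ of invariant distributions that lie in $L_2$ when $\nu_c$ is copied to every observed constraint above $c$. This set is determined by which subsets of $R_c\times R_{c'}$ occur as projections of $Q$ to observed pairs above $c,c'$. There are thus only finitely many possibilities for $\Lambda$, over all $N$ and $\kappa$. Let $w_\Lambda$ be the largest minimum level of a family in $\Lambda$. Choose a gadget whose value $w$ lies in the interval above and differs from all these finitely many numbers.

A symmetrized optimal random solution gives a member $m$ of $\Lambda$, so $w_\Lambda>w$. If $\nu$ attains $w_\Lambda$, every optimal dual satisfies
\[
y(\nu)\le w/w_\Lambda<1=y(m).
\]
Hence $\nu-m$ is improving.

No member of $L$ is improving, because the dual inequalities are tight on $Q$. By \eqref{eq:nil}, there must be an improving $\delta$ for which $V=\operatorname{span}(\cT\delta)$ contains no improving vector. The space $V$ is closed under $G$-averaging, so no vector in $V$ is negative under all optimal duals. The optimal duals form a compact convex set. By separation, one of them vanishes on $V$.
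\end{proof}

Fix an invariant optimal distribution $D$ with support $Q$.

\begin{lemma}[First-order gain]\label{lem:gain}
There is a rational $a>0$ such that, for all small $t>0$, some invariant distribution $D_t=D+O(t)$ has full support on $\Hom(\Z,\B)$ and makes every $(D_t)_c+t\delta_c$, $c\in C$, a distribution of level at least $w+at$.
\end{lemma}

\begin{proof}
Call an observed pair $(c,\cO)$ tight if $wD_c(\cO)=\theta_c(\cO)$. Consider the cone of zero-mass signed measures $u$ on the solutions that are nonnegative outside $Q$. We claim that some $u$ satisfies $u_c(\cO)+\delta_c(\cO)<0$ on all tight pairs.

Otherwise, separation gives a nonzero $y\ge0$, supported on tight pairs, with $y(u)+y(\delta)\ge0$ throughout the cone. Then $y(\delta)\ge0$, and every member of $Q$ minimizes $\sum_cy_c(h(c))$. The minimum is $\sum_c\langle y_c,\theta_c\rangle/w>0$. Rescaling makes $y$ an optimal dual, which contradicts the choice of $\delta$.

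Perturb $u$ to be positive outside $Q$, average it over $G$, and put $D_t=D+tu$. All required measures are nonnegative for small $t$, since $\delta_c$ is supported on $Q_c$.
\end{proof}

\section{Hardness from one instance}

\subsection{Encoding a graph}
\label{sec:encoding}

Let $\Gamma$ be a graph with oriented edges, and let $\Pi$ be the set of six ordered pairs of distinct colours. For a set $V$, let $V[\Gamma]$ consist of the pairs $(uv,f)$ with $uv$ an edge and $f:\Pi\to V$. We read $f$ as a function of the colours of $u$ and $v$, and make two identifications. A function that depends only on the colour of one endpoint is shared by all edges at that endpoint. A constant function is shared by all edges. Thus $V\subseteq V[\Gamma]$, and a proper colouring evaluates every member of $V[\Gamma]$ in $V$.

\begin{lemma}[Decoding]\label{lem:decode}
Suppose that certain edges carry $\Pi$-ary operations from a non-Taylor idempotent clone on a finite set. Suppose that the ternary minor belonging to an endpoint depends only on that vertex. Then some three-colouring is proper on all these edges.
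\end{lemma}

\begin{proof}
Take $\lambda$ as in Section~\ref{sec:cited}, and colour each vertex by $\lambda$ of its ternary minor. The endpoints of an edge with operation $f$ receive the two entries of $\lambda(f)\in\Pi$.
\end{proof}

\subsection{The reduction}

\begin{theorem}[Hardness from one instance]\label{thm:hard}
Let a tame template have an instance with $\NCF<\PB$. There are rationals $0<w_2<w_1$ for which it is NP-hard to distinguish
\[
\NCF(\Y)\ge w_1\qquad\text{from}\qquad\NCF(\Y)<w_2,
\]
even when a solution of $\Y$ is supplied.
\end{theorem}

\begin{proof}
Use the data of Proposition~\ref{prop:gadget} and Lemma~\ref{lem:gain}. Let $J$ be the variable set of $\Z$, and let $B_j$ be the domain of $j$. We choose, in this order, a small $\gamma>0$, a large $n$, a small rational $\eps>0$ and a large $N$. Put
\[
t=\eps^2,\qquad\eps'=\frac{\eps}{1-\eps},\qquad w_1=w+\frac{at}2,\qquad w_2=w+\frac{at}4.
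\]
Constants in $O(\cdot)$ depend only on the gadget data, and those in $O_n(\cdot)$ may also depend on $n$. Terms $o(1)$ tend to zero with $N$, uniformly in the input graph. We take $N$ so large that they are below $t^2$.

\emph{Construction.}
The variables of $\Y$ are the triples $(j,\xi,x)$ with $j\in J$, $\xi\in B_j^n[\Gamma]$ and $x\in B_j^N$. A \emph{frame} is an edge together with an array $q\in(Q^n)^\Pi$. It determines elements $q_j\in B_j^n[\Gamma]$. Let $\bar q$ be the $G$-average of the empirical distribution of its $6n$ entries. Each $z\in Q^n$ gives a constant frame, shared by all edges.

For every frame $q$, every constraint $c$ of $\Z$ with scope $(j_l)_l$, and every $x\in R_c^N$, impose $R_c$ on $((j_l,q_{j_l},x_l))_l$ provided that
\begin{equation}\label{eq:rule}
\eps\bar q_c+(1-\eps)\bar x\quad\text{has level at least }w_1.
\end{equation}
Here $\bar x$ is the empirical distribution of $x$. The size of $\Y$ is linear in that of $\Gamma$. Reading the first entry of $x$ gives the supplied solution.

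\emph{Completeness.}
Suppose that $\Gamma$ has a proper three-colouring. With probability $1-\eps$, read one common uniform position of all vectors $x$. With probability $\eps$, permute the colours uniformly, evaluate every $\xi$, and read one common uniform position among its $n$ entries. Both choices give solutions. By \eqref{eq:rule}, their mixture has level at least $w_1$ everywhere.

\emph{Soundness.}
Suppose that every three-colouring fails on at least a $\beta$ fraction of the edges, and that a random solution $F$ of $\Y$ has level at least $w_2$. We derive a contradiction in five steps.

For an invariant distribution $\nu$ on $R_c$, let $H_{q,c}(\nu)$ be the law of $(F(j_l,q_{j_l},x_l))_l$, with $x\sim\nu^N$ independent of $F$. Each probability in this law is the mean of an average of product functions, so Proposition~\ref{prop:smooth} applies to it. For a sequence $x$ of $N$ solutions of $\Z$, put
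\[
F_x(q):=(F(j,q_j,x_j))_{j\in J}.
\]
For an invariant distribution $\sigma$ on $Q$, put
\[
\rho[\sigma]:=\frac{D_t-\eps\sigma}{1-\eps}.
\]
This distribution has full support on the solutions of $\Z$. Its masses on $Q$ are bounded below independently of the parameters.

\emph{Step 1: the constraints of $\Z$ hold.}
The law of large numbers and \eqref{eq:rule} give the following fact.
\begin{quote}
$(\ast)$ If $\eps\bar q_c+(1-\eps)\nu$ has level greater than $w_1$, then $H_{q,c}(\nu)$ is within $o(1)$ of a distribution on $R_c$ of level at least $w_2$.
\end{quote}
Since $\theta_c(R_c^{\Z})>w$ and $\eps$ is small, the hypothesis holds on a nonempty open set of invariant distributions with support $R_c^{\Z}$. By Proposition~\ref{prop:smooth}(ii), the mass of $H_{q,c}(\rho[\bar q]_c)$ outside $R_c$ is $o(1)$. This is uniform in $\Gamma$, $F$ and the edge, since that proposition applies to arbitrary sequences and there are finitely many arrays $q$. So for $x\sim\rho[\bar q]^N$, the assignment $F_x(q)$ solves $\Z$ with probability $1-o(1)$.

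\emph{Step 2: the dual costs are pinned.}
Let $y$ be an optimal dual, extended by zero outside the relations. Lemma~\ref{lem:gain} and $(\ast)$ give, for $c\in C$,
\begin{equation}\label{eq:upper}
\Bigl\langle y_c,H_{q,c}\Bigl(\rho[\bar q]_c+\frac{t\delta_c}{1-\eps}\Bigr)\Bigr\rangle
\le\frac{\langle y_c,\theta_c\rangle}{w_2}+o(1).
\end{equation}
Step 1 and dual feasibility give
\begin{equation}\label{eq:lower}
\sum_{c\in C}\langle y_c,H_{q,c}(\rho[\bar q]_c)\rangle\ge1-o(1).
\end{equation}
Removing the term in $\delta_c$ changes the left side of \eqref{eq:upper} by $O(t)$. Since $\sum_c\langle y_c,\theta_c\rangle=w$, these bounds imply
\begin{equation}\label{eq:pin}
\langle y_c,H_{q,c}(\rho[\bar q]_c)\rangle=\frac{\langle y_c,\theta_c\rangle}{w}+O(t)\qquad(c\in C).
\end{equation}

\emph{Step 3: one distribution serves every frame.}
By strict complementarity, some optimal dual $y^*$ is tight exactly on $Q$. For an arbitrary assignment $h$ to $\Z$, put
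\[
\Phi(h)=\sum_{c\in C}y_c^*(h(c))-1+2\,|\{\text{constraints violated by }h\}|.
\]
Then $\Phi$ vanishes on $Q$ and is bounded below by a positive constant elsewhere.

Fix $q$ and $\sigma$. Let $\varphi(s)=\E\,\Phi(F_x(q))$, with $x\sim(\rho[\bar q]+s(\bar q-\sigma))^N$. Steps 1 and 2 give $\varphi(0)=O(t)$. The function $\varphi$ is nonnegative. It is a sum of terms involving one constraint each, so Proposition~\ref{prop:smooth}(i) bounds its second derivative near zero. Hence
\[
\varphi(\eps')\le\varphi(\eps')+\varphi(-\eps')=2\varphi(0)+O(\eps^2).
\]
For every frame $q$ and every $\sigma$, we conclude that
\begin{equation}\label{eq:crisp}
\Pr_{F,\ x\sim\rho[\sigma]^N}[F_x(q)\notin Q]=O(\eps^2).
\end{equation}

\emph{Step 4: restrictions to lines lie in $\cT$.}
Let $\ell:Q\to Q^n$ be a combinatorial line. It copies its argument to a nonempty set of positions and has fixed members of $Q$ elsewhere. For $x\sim\rho[\sigma]^N$, define the coordinatewise map $e=F_x\circ\ell$ using constant frames.

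Call an edge good if $F_x$ maps all its frames into $Q$. By \eqref{eq:crisp} and Markov's inequality, with probability $1-O_n(\eps^2)$ fewer than a $\beta$ fraction of the edges are bad. In that event some edge is good, so $e$ is an endomorphism.

Suppose that $\iota=e'ee''$ were a non-Taylor retraction. Each good edge would carry the polymorphism
\[
(r_\pi)_{\pi\in\Pi}\longmapsto\iota e'F_x\bigl((\ell(e''r_\pi))_{\pi\in\Pi}\bigr)
\]
of $\iota(Q)$. This operation is idempotent, and its two ternary minors depend only on the respective endpoints. Lemma~\ref{lem:decode} would colour all good edges properly, which is impossible. Thus $e\in\cT$ with probability $1-O_n(\eps^2)$.

Write $h_{z,c}(\nu)=\langle y_c^\circ,H_{z,c}(\nu)\rangle$ for $z\in Q^n$. Both this function and $\bar z_c$ depend only on the projection of $z$ to $c$. We may therefore use $\ell(r)$ as an index for $r\in Q_c$. Taking expectations in \eqref{eq:kill} gives
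\begin{equation}\label{eq:zero}
\sum_{c\in C}\sum_{r\in Q_c}\delta_c(r)\,h_{\ell(r),c}(\rho[\sigma]_c)=O_n(\eps^2).
\end{equation}

\emph{Step 5: two incompatible estimates of one derivative.}
Let $g_{z,c}$ be the derivative of $h_{z,c}$ at $\rho[D]_c$, restricted to invariant zero-mass measures on $Q_c$. The families $(g_{z,c})_{c\in C}$ lie in a bounded set that is independent of all the parameters. Partition it into finitely many cells of diameter at most $\gamma$. By the Hales--Jewett theorem, we can choose $n$ in terms of $\gamma$ so that some line $\ell$ stays in one cell. On that line, write $g_{z,c}=g_c+O(\gamma)$.

Let $\alpha\ge1/n$ be the fraction of variable positions of $\ell$, and take $\sigma=\E_{r\sim D}\overline{\ell(r)}$. For $r\in Q_c$, let $\bar r$ be uniform on its orbit. Then
\[
\rho[\overline{\ell(r)}]_c=\rho[\sigma]_c-\eps'\alpha(\bar r-D_c).
\]
All these points are within $O(\eps)$ of $\rho[D]_c$. Taylor's formula gives
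\[
h_{\ell(r),c}(\rho[\overline{\ell(r)}]_c)
=h_{\ell(r),c}(\rho[\sigma]_c)-\eps'\alpha\bigl(g_c(\bar r-D_c)+O(\gamma)\bigr)+O(\eps^2).
\]
Multiply by $\delta_c(r)$ and sum over $c$ and $r$. The left side becomes $O(t)$ by \eqref{eq:pin}, because each $\delta_c$ has mass zero. Invariance gives $\sum_r\delta_c(r)(\bar r-D_c)=\delta_c$. Using \eqref{eq:zero} and dividing by $\eps'\alpha$, we obtain
\begin{equation}\label{eq:flat}
\sum_{c\in C}g_c(\delta_c)=O(\gamma)+O_n(\eps).
\end{equation}

Now take $y=y^\circ$ and any constant frame on $\ell$. Sum \eqref{eq:upper} over $C$ and subtract \eqref{eq:lower}. Since $w/w_2-1=-at/(4w_2)$ and $w_2\le1$, Taylor's formula gives
\[
\sum_{c\in C}g_c(\delta_c)\le-\frac a8+O(\gamma+\eps).
\]
This contradicts \eqref{eq:flat} when $\gamma$, and then $\eps$, are sufficiently small.
\end{proof}

\section{Possibilistic templates and the dichotomy}

\subsection{Critical supports}

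Let $A$ be a nonempty invariant subset of a relation $R$. The power $\B^A$ has a distinguished $R$-tuple $a_A$, whose component at $r\in A$ is $r$. For an $R$-constraint $c$, we have $A\subseteq R_c^{\X}$ exactly when some homomorphism $\X\to\B^A$ sends its scope to $a_A$.

For two such subsets of $R$, write $A\preceq A'$ if some homomorphism $\B^A\to\B^{A'}$ sends $a_A$ to $a_{A'}$. Call $A$ \emph{$w$-critical} if it is maximal in this preorder among the sets of $\theta_R$-mass at least $w$. Call it \emph{critical} if it is $w$-critical for some $w\in(0,1]$.

Let $K_A$ be a smallest retract of $\B^A$ containing the entries of $a_A$. Every endomorphism of $K_A$ that fixes $a_A$ is an automorphism. Call $A$ \emph{Taylor} if the idempotent polymorphisms of $K_A$ form a Taylor clone. There are finitely many critical sets, and these conditions are decidable.

\begin{theorem}[Possibilistic templates]\label{thm:poss}
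Let the template be possibilistic. If every critical set is Taylor, then $\NCF$ is computable in polynomial time. Otherwise it is NP-hard to approximate within some additive constant.
\end{theorem}

The hardness proof uses the following consequence of transitivity.

\begin{lemma}[Insensitive line]\label{lem:line}
Fix $P=\B^k$, a number of colours and $\eta>0$. For large $n$, let $h$ colour the elements of $P^n$, and let $E\subseteq(G^k)^n$ have density at least $\eta$. There are $g\in E$ and a nonempty $I\subseteq[n]$ such that the homomorphism
\[
\ell(b,x)_i=\begin{cases}x,&i\in I,\\ g_ib,&i\notin I\end{cases}
\]
satisfies $h(\ell(b,x))=h(g_1b,\dots,g_nb)$ for all $b,x$ in the same sort of $P$.
\end{lemma}

\begin{proof}
Colour $g$ by the function $b\mapsto h(g_1b,\dots,g_nb)$. The largest colour class in $E$ contains a combinatorial line over the alphabet $G^k$. Take any $g$ on this line, and use transitivity of $G^k$ on each sort of $P$.
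\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poss}]
For $w>0$, we have $\PB(\X)\ge w$ exactly when every $R_c^{\X}$ contains a $w$-critical set. Each containment is a CSP over some $K_A$ with constants. If all critical sets are Taylor, these tests take polynomial time. Since $\PB$ has finitely many possible values, they determine $\NCF=\PB$.

Now let $A\subseteq R$ be $w$-critical and not Taylor, and put $K=K_A$. Repeat the coordinates of $\B^A$ to obtain $P=\B^k\supseteq K$, with $k$ at least the size of every relation. Call a related tuple in a power of $\B$ \emph{full} if its components include every tuple of that relation. Let $W_m$ be $P^m$ with only its full tuples retained.

Consider the homomorphisms $f:W_m\times K^l\to K$ that satisfy $f(x;b,\dots,b)=b$. Under composition with $x$ held fixed, they form an idempotent clone on a finite set. We claim that it is not Taylor for large $m$.

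Otherwise, take a Siggers operation $f$ and apply Lemma~\ref{lem:line} to the colouring $x\mapsto f(x;\cdot)$. Then
\[
f'(b;b_1,\dots,b_6):=f(\ell(b,x);b_1,\dots,b_6)
\]
does not depend on $x$. Choosing a full tuple for $x$ shows that $f'$ is a polymorphism of $K$. It satisfies $f'(b;b',\dots,b')=b'$, and it satisfies the Siggers identity in its last six arguments. These identities exclude every possible value of $\lambda(f')$, although $A$ is not Taylor. This proves the claim. Fix such an $m$, put $P'=P^m$, and let $a'$ be the diagonal copy of $a_A$ in $P'$.

Given a graph $\Gamma$, take the variable set $(P')^n[\Gamma]$, sort by sort, with $n$ a large constant. On each edge, consider all related tuples of $((P')^n)^\Pi$. Impose such a tuple as a constraint if its components meet orbits of total mass at least $w$. In particular, all full tuples are imposed. Call the instance $\Y$. If $\Gamma$ is three-colourable, evaluating at all colour permutations and all components gives $\NCF(\Y)=\PB(\Y)\ge w$.

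Conversely, suppose that a random solution of $\Y$ has level at least $w$. For every $g\in(G^{km})^n$, the constant tuple $c_g=(g_1a',\dots,g_na')$ is a constraint. The orbits having probability at least $\eta$ at $c_g$ have $\theta_R$-mass at least $w(1-|R|\eta)$. Only finitely many masses are possible, so for a small fixed $\eta$ this mass is at least $w$.

Take $|R|$ independent random solutions and apply an independent uniform element of $G$ to each. With probability bounded below independently of $n$ and $g$, their values at $c_g$ list all those orbits in full. Hence some fixed homomorphism $h:\Y\to\B^{|R|}$ has the following property for a constant fraction of all $g$: the components of $h(c_g)$ contain an invariant set of mass at least $w$.

Apply Lemma~\ref{lem:line} to this set of $g$ and to the restriction of $h$ to $(P')^n$. We obtain $e(b)=h(\ell(b,x))$, independent of $x$. Choosing $x$ full shows that $e:P'\to\B^{|R|}$ is a homomorphism. The components of $e(a')$ contain an invariant set $A'$ of mass at least $w$. Thus $A\preceq A'$, and criticality gives $A'\preceq A$.

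There is therefore a homomorphism $r:\B^{|R|}\to K$ with $r(e(a'))=a_A$. Regard $K$ as a diagonal substructure of $P'$. The restriction of $re$ to $K$ is an automorphism, so after changing $r$ we may assume that it is the identity. Each edge $uv$ now carries the operation
\[
\bigl(x;(b_\pi)_{\pi\in\Pi}\bigr)\longmapsto r\,h\bigl(uv,(\ell(b_\pi,x))_{\pi\in\Pi}\bigr)
\]
in the non-Taylor clone constructed above. Lemma~\ref{lem:decode} gives a proper three-colouring. So $\NCF(\Y)\ge w$ exactly when $\Gamma$ is three-colourable. The gap is constant because $\NCF=\PB$ takes finitely many values.
\end{proof}

\subsection{The classification}

\begin{theorem}[Dichotomy for tame orbit packings]\label{thm:main}
Fix a tame template, for example any template of arity at most three. If it is possibilistic and every critical set is Taylor, then $\NCF$ is computable exactly in polynomial time. In every other case, $\NCF$ is NP-hard to approximate within some positive additive constant.
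\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:tame} with Theorems~\ref{thm:hard} and~\ref{thm:poss}.
\end{proof}

\begin{corollary}[Cores]
Assume $\mathsf P\ne\mathsf{NP}$, and let the template be tame with $\B$ a core. Then $\NCF$ is computable in polynomial time if and only if $\mathrm{CSP}(\B)\in\mathsf P$ and $\NCF=\PB$ on every instance.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:hard} and the equivalence of satisfiability with $\NCF>0$. A tractable core remains tractable with constants \cite{BJK}, so every $R_c^{\X}$ can be computed.
\end{proof}

\begin{example}[Noisy Bell boxes]
Take two binary Boolean tables with uniform marginals and correlations $v$ and $-v$, where $1/2<v<1$ is rational. On the CHSH four-cycle, every assignment is a solution, so $\PB=1$. Every assignment also uses at least one of four orbits of capacity $(1-v)/2$. Hence $\NCF\le2(1-v)<1$, and Theorem~\ref{thm:hard} applies for every such $v$.
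\end{example}

\begin{example}[One imprimitive support, two complexities]
Take three sorts, each a copy of $\mathbb Z_9$, and two relation symbols, both interpreted as $x=y+z$. Let $g\in\mathbb Z_9$ act by $(x,y,z)\mapsto(x+2g,y+g,z+g)$. The orbits are indexed by $y-z$.

If both tables are uniform, the solutions of any instance form a group. A uniform solution is uniform on each $R_c^{\X}$, so $\NCF=\PB$, and linear algebra computes it. If the two tables differ, imposing both on one triple gives $\NCF<1=\PB$. Approximation is then NP-hard.
\end{example}

\section{Scope, open problems, and conclusion}

The classification is complete for transitive templates of arity at most three. In higher arity it falls short of the full question in \cite{K} at one point: Theorem~\ref{thm:hard} requires tameness. This hypothesis enters only through Lemma~\ref{lem:BM}.

\begin{openproblem}[Tameness]
Is every relation over transitive sorts tame? We know no counterexample. A positive answer would extend Theorem~\ref{thm:main} to all orbit packings with the same proof.
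\end{openproblem}

\begin{openproblem}[The noncontextual endpoint]
Theorem~\ref{thm:hard} produces a gap below one. Does a model that is contextual but not logically contextual always make the test $\NCF=1$ NP-hard?
\end{openproblem}

\begin{openproblem}[Recognition]
Is it decidable whether a template is possibilistic? Failure has a finite certificate, but we give no bound on its size.
\end{openproblem}

For tame templates, the packing is tractable only when it reduces to testing which local outcomes extend, unless $\mathsf P=\mathsf{NP}$. One network whose value falls below that bound is enough to make approximation NP-hard for the whole template.

\end{document}
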